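# Helly-Type Theorems and Complexity for the Levitin-Polyak Well-Posedness of Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many criteria must be examined together to decide Levitin-Polyak well-posedness on closed convex subsets of $R^n$. For continuous vector variational inequalities with finitely many coercive criteria the number is $n$, except in dimensions 4 and 8, where it is $n+1$. For continuous, cone-convex, monotone vector equilibrium problems it is $n$ in every dimension, even with infinitely many criteria. It falls to $r$ if the problem is a convex potential plus a monotone, cone-convex part in $r\ge1$ variables. For monotone affine variational inequalities on polyhedra, deciding well-posedness is coNP-complete with two criteria and $\forall\mathbb R$-complete with arbitrarily many.

**Keywords:** Vector equilibrium problems; Levitin-Polyak well-posedness; Helly-type theorem; Parallelizable spheres; Computational complexity

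## 1 Introduction and preliminaries

Levitin and Polyak [12] studied the convergence of minimizing sequences that are only asymptotically feasible, and Li and Li [13] carried their notion over to vector equilibrium problems. Seeking conditions that are easy to check in finite dimensions, Wang [17] obtained two for monotone problems. One rests on coercivity. The other requires every linear scalarization to have a nonempty compact solution set. In convex vector optimization the objectives may be examined one at a time, as Deng [4, 5] showed, whereas the results for vector variational inequalities in [6, 9, 10] involve all scalarizations. For convex and strictly quasiconvex optimization in $R^n$, Ward [18] and Malivert and Boissard [14] recovered a bounded weakly efficient set from the subproblems with $n$ objectives.

Here we ask which subproblems decide well-posedness itself, and how hard the decision is. For coercive variational inequalities, with no monotonicity, we show that the subproblems with $n$ criteria suffice exactly when $n\notin\{4,8\}$. The obstruction is the parallelizability of spheres, and the counterexamples come from quaternions and octonions. For monotone equilibrium problems there is no exceptional dimension, and a dimension-free form of this result contains Deng's compactness theorem. Finally, we classify the complexity of the monotone affine case. Unless P = NP, it has no exact polynomial-time test, even with two criteria.

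The following assumptions hold throughout. The set $X_1\subseteq R^n$ is closed and convex, $K$ is a closed convex cone with nonempty interior in a normed space $Y$, and $g:X_1\to Y$ is continuous and $K$-concave. The feasible set
$$X_0=\{x\in X_1: g(x)\in K\}$$
is nonempty, and $X_0^\infty$ is its recession cone. The locally convex Hausdorff space $Z$ is ordered by a pointed closed convex cone $C\ne Z$, and $e\in \operatorname{int}C$. The mapping $h:X_1\times X_1\to Z$ is continuous, $C$-convex in its second variable, and zero on the diagonal. The problem is

$$\text{(VEP)}\qquad \text{find }\bar x\in X_0\text{ such that } h(\bar x,y)\notin-\operatorname{int}C\quad\forall y\in X_0 .$$

Let $C^{*0}$ be the weak\*-compact set of all $\lambda\in Z^*$ with $\lambda\ge0$ on $C$ and $\lambda(e)=1$, and put $h_\lambda=\lambda\circ h$. Since $C^{*0}$ is equicontinuous, $h_\lambda(x,y)$ is jointly continuous in $(\lambda,x,y)$. Fix a weak\*-compact set $E\subseteq C^{*0}$ with
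$$C=\{z:\lambda(z)\ge0\ \ \forall\lambda\in E\}.$$
We call the $h_\lambda$, $\lambda\in E$, the *criteria*. One may always take $E=C^{*0}$. For $C=R^m_+$ we take $e=(1,\dots,1)$ and the $m$ coordinates. In all cases $z\in\operatorname{int}C$ if and only if $\lambda(z)>0$ on $E$.

For a nonempty closed $I\subseteq E$, the corresponding *subproblem* is
$$(\mathrm{VEP}_I)\qquad \text{find }\bar x\in X_0\text{ such that }\max_{\lambda\in I}h_\lambda(\bar x,y)\ge0\quad\forall y\in X_0 .$$
Its solution set $\bar X_I$ is closed and is contained in the solution set $\bar X=\bar X_E$ of (VEP).

Let $\rho$ be one of the two distance functions $d_{X_0}(x)$ and $d_K(g(x))$. Each is continuous and convex on $X_1$ and has zero set $X_0$.

**Definition 1.1.** A point $x\in X_1$ is an *$\epsilon$-solution* of $(\mathrm{VEP}_I)$ if
$$\rho(x)\le\epsilon\quad\text{and}\quad\max_{\lambda\in I}h_\lambda(x,y)\ge-\epsilon\quad\forall y\in X_0 .$$
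An *approximating sequence* is a sequence of $\epsilon_k$-solutions with $\epsilon_k\to0$.

**Definition 1.2.** $(\mathrm{VEP}_I)$ is *well-posed* if $\bar X_I\neq\emptyset$ and every approximating sequence has a cluster point in $\bar X_I$. For $\rho=d_{X_0}$ this is Levitin-Polyak well-posedness, and for $\rho=d_K\circ g$ it is generalized Levitin-Polyak well-posedness. All our results hold for both choices.

**Definition 1.3.**

(i) $h$ is *$C$-monotone* if $h(x,y)+h(y,x)\in-C$ on $X_1\times X_1$. A criterion is *pseudomonotone* if, for $x,y\in X_0$, $h_\lambda(y,x)>0$ implies $h_\lambda(x,y)<0$.

(ii) A criterion is *weakly coercive* if there is $a_\lambda\in X_0$ with $h_\lambda(x,a_\lambda)\le0$ for all $x\in X_0$ of large norm. It is *coercive* if moreover $-h_\lambda(x,a_\lambda)/\|x\|\to+\infty$ as $\|x\|\to\infty$ in $X_0$. The point $a_\lambda$ may depend on the criterion.

(iii) (VEP) is a *vector variational inequality* if $h_\lambda(x,y)=\langle F_\lambda(x),y-x\rangle$ with continuous $F_\lambda:X_1\to R^n$.

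By continuity, cluster points of approximating sequences are solutions. Thus $(\mathrm{VEP}_I)$ is well-posed if and only if $\bar X_I\ne\emptyset$ and its $\delta$-solutions form a bounded set for some $\delta>0$. Also,
$$\rho(x_k)\to0,\quad \|x_k\|\to\infty,\quad x_k/\|x_k\|\to d\quad\Longrightarrow\quad d\in X_0^\infty. \tag{1}$$
Indeed, for $y\in X_0$, $t>0$ and large $k$, convexity gives $\rho(y+t(x_k-y)/\|x_k\|)\le t\rho(x_k)/\|x_k\|$, so $y+td\in X_0$.

Besides the theorems of Helly, Carathéodory and Brouwer, we use two classical results.

- Ky Fan [7]: if $D\subset R^n$ is nonempty, compact and convex, and $\varphi:D\times D\to R$ is continuous, convex in its second variable and zero on the diagonal, then $\varphi(x,\cdot)\ge0$ on $D$ for some $x\in D$.
- Bott-Milnor and Kervaire [2, 11]: for $n\ge2$, the sphere $S^{n-1}$ has $n-1$ continuous, pointwise independent tangent fields only if $n\in\{2,4,8\}$.

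## 2 Main results

We first treat coercive criteria, without monotonicity. The following lemma is an equilibrium form of the enclosure idea of [14, 18].

**Lemma 2.1.** *Let $I=\{0,\dots,n\}$ index $n+1$ criteria. Let $x,y_0,\dots,y_n\in X_0$ satisfy $h_i(x,y_j)<0$ for all $i\ne j$. Then $x\in\bar X_I$ if and only if $x\in\operatorname{int}\operatorname{conv}\{y_0,\dots,y_n\}$.*

**Proof.** The sets
$$\Gamma_i=\{t(y-x):t>0,\ y\in X_0,\ h_i(x,y)<0\}$$
are convex cones that do not contain $0$. If $h_i(x,y)<0$, then $h_i(x,\cdot)<0$ on the segment $(x,y]$. Hence $x\in\bar X_I$ if and only if $\bigcap_i\Gamma_i=\emptyset$. Put $v_j=y_j-x$, so that $v_j\in\Gamma_i$ for $i\ne j$.

Let $x\in\bar X_I$, and let $\sum c_jv_j=0$ be a nontrivial relation. If both signs occur, the vector
$$\sum_{c_j>0}c_jv_j=\sum_{c_j<0}|c_j|v_j$$
lies in every $\Gamma_i$, since one of the two sums omits $i$. So we may assume that all $c_j\ge0$. If some $c_i=0$, then $0\in\Gamma_i$, which is false. Thus any $n$ of the $v_j$ are independent, and all $n+1$ satisfy a relation with positive coefficients. This gives $0\in\operatorname{int}\operatorname{conv}\{v_j\}$.

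Conversely, let $0\in\operatorname{int}\operatorname{conv}\{v_j\}$, and suppose that $w\in\bigcap_i\Gamma_i$. For some $i$, the vector $-w$ is a nonnegative combination of the $v_j$ with $j\ne i$. Adding $w$ gives $0\in\Gamma_i$, a contradiction. □

**Theorem 2.1.** *Suppose that there are finitely many criteria, each weakly coercive, and that $n\notin\{4,8\}$ or $X_0\ne R^n$. Then every $\bar X_I$ is nonempty, and the following hold.*

*(i) $\bar X$ is bounded if and only if $\bar X_I$ is bounded whenever $|I|\le n$.*

*(ii) If (VEP) is a vector variational inequality, it is well-posed if and only if $(\mathrm{VEP}_I)$ is well-posed whenever $|I|\le n$.*

**Proof.** Fix a criterion $h_i$ and a large $R$. Ky Fan's theorem gives $x\in D=\{y\in X_0:\|y\|\le R\}$ with $h_i(x,\cdot)\ge0$ on $D$. This convex function vanishes at a point of norm less than $R$, namely at $x$ if $\|x\|<R$ and at $a_i$ otherwise. It is therefore nonnegative on $X_0$. So all the sets $\bar X_I$ are nonempty. Necessity in (i) and (ii) follows, since $\epsilon$-solutions of subproblems are $\epsilon$-solutions of (VEP).

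(i) Suppose that $\bar X_J$ is bounded whenever $|J|\le n$, but $\bar X$ is unbounded. By Helly's theorem for the convex sets $\{y\in X_0:h_i(x,y)<0\}$, each solution solves a subproblem with at most $n+1$ criteria. So $\bar X_I$ is unbounded for some set of $n+1$ criteria, which we label $I=\{0,\dots,n\}$.

Choose $R>2\max_i\|a_i\|$ such that every $x\in X_0$ with $\|x\|>R$ satisfies $h_i(x,a_i)\le0$ and $x\notin\bar X_{I\setminus\{i\}}$ for all $i\in I$. For such $x$ there are $y_0,\dots,y_n\in X_0$ with
$$h_i(x,y_j)<0\quad(i\ne j). \tag{2}$$
For any such choice, the vectors $v_j=y_j-x$ satisfy
$$x-a_i\notin\Big\{\sum_{j\ne i}c_jv_j:c_j\ge0\Big\}. \tag{3}$$
Otherwise $(1+\sum c_j)x=a_i+\sum c_jy_j$ with some $c_j>0$, and convexity would give $h_i(x,x)<0$.

Take $x\in\bar X_I$ with $\|x\|>R$. If $n=1$, Lemma 2.1 shows that $v_0,v_1$ have opposite signs, while $x-a_0$ and $x-a_1$ have the same sign. This contradicts (3).

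Let $n\ge2$. By Lemma 2.1, $x$ is interior to $\operatorname{conv}\{y_j\}\subseteq X_0$. The inequalities (2) persist near $x$, so the same lemma shows that $x$ is an interior point of $\bar X_I$ in $R^n$. Thus $\bar X_I$ meets the connected set $\{x\in R^n:\|x\|>R\}$ in a nonempty, relatively open and closed subset, and hence contains it. In particular $X_0=R^n$.

Let $\Sigma$ be the sphere of radius $2R$ about $0$. The conditions (2) are convex in each $y_j$ and open in $x$. A partition of unity therefore lets us choose the $y_j$ as continuous functions of $x\in\Sigma$. By Lemma 2.1,
$$V(x)=(-v_1(x),v_2(x),\dots,v_n(x))$$
is an invertible matrix. By (3) with $i=0$, the segment from $-v_1(x)$ to $x-a_0$ avoids $0$. So does the segment from $x-a_0$ to $x$.

The map $GL_n(R)\to R^n\setminus\{0\}$ that takes the first column is a fibre bundle. Lifting the homotopy just described, we obtain a continuous invertible matrix function on $\Sigma$ whose first column is $x$. The projections of its other columns onto $x^\perp$ are $n-1$ independent tangent fields. Hence $n\in\{2,4,8\}$, and by hypothesis $n=2$.

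It remains to exclude $n=2$. Read indices modulo 3, and relabel so that $v_0,v_1,v_2$ are in counterclockwise order throughout $\Sigma$. Consider the following continuous oriented angles on $\Sigma$.

- Let $\beta_i\in(0,\pi)$ be the angle from $v_i$ to $v_{i+1}$. Then $\sum\beta_i=2\pi$.
- Let $\theta_i$ be the angle from $v_i$ to $x-a_i$. By (3) we can take $-\beta_{i-1}<\theta_i<\beta_i$.
- Let $\gamma_i$ be the angle from $x-a_i$ to $x-a_{i+1}$. By the choice of $R$ we can take $|\gamma_i|<\pi/2$, and then $\sum\gamma_i=0$.

The three functions $\beta_i+\theta_{i+1}-\theta_i-\gamma_i$ take values in $2\pi\mathbb Z$, so they are constant. Their sum is $2\pi$, so one of them is at least $2\pi$. For that $i$,
$$\gamma_i<\beta_i+\beta_{i+1}+\beta_{i-1}-2\pi=0\quad\text{on }\Sigma.$$
But $\gamma_i=0$ where $\Sigma$ meets a line through $a_i$ and $a_{i+1}$. This contradiction proves (i).

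(ii) Let the subproblems with at most $n$ criteria be well-posed. Choose $\delta>0$ and $R$ such that no point of
$$T=\{x\in X_1:\rho(x)\le\delta,\ \|x\|\ge R\}$$
is a $\delta$-solution of any of them. For $x\in T$, the origin is then not a convex combination of $n$ or fewer of the $F_i(x)$. By Carathéodory's theorem, if it lies in $\operatorname{conv}\{F_i(x):i\in E\}$, it lies in the interior. Hence
$$N=\{x\in T:0\in\operatorname{conv}\{F_i(x):i\in E\}\}$$
is open and closed in $T$.

Suppose that (VEP) has $\epsilon_k$-solutions $x_k$ with $\epsilon_k\to0$ and $\|x_k\|\to\infty$. By (1), we may assume that $x_k/\|x_k\|\to d\in X_0^\infty$, $\epsilon_k\le\delta$ and $x_k\in T$. The set $X_0$ and the sets
$$\{y\in R^n:\langle F_i(x_k),y-x_k\rangle<-\epsilon_k\},\quad i\in E,$$
have no common point. By Helly's theorem, a subfamily of at most $n+1$ sets has none. This subfamily does not include $X_0$, by the choice of $T$. So no vector $v$ satisfies $\langle F_i(x_k),v\rangle<0$ for all $i$, and separation gives $x_k\in N$.

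Fix $y\in X_0$ and put $z_k=y+\|x_k\|d\in X_0$. Since $\|z_k-x_k\|=o(\|x_k\|)$ and $\rho$ is convex, the segment $[x_k,z_k]$ lies in $T$ for large $k$. Then $z_k\in N\cap X_0\subseteq\bar X$, so $\bar X$ is unbounded. This contradicts (i). □

The two excluded dimensions are true exceptions. In the examples $X_0=X_1=R^n$. For a vector variational inequality on $R^n$, a finite $I$ and any $\epsilon\ge0$, separation gives
$$x\text{ is an }\epsilon\text{-solution of }(\mathrm{VEP}_I)\iff0\in\operatorname{conv}\{F_i(x):i\in I\}. \tag{4}$$

**Theorem 2.2.** *For $n=4$ and $n=8$ there is a vector variational inequality on $R^n$ with $n+1$ coercive criteria such that every proper subproblem is well-posed, while $\bar X=R^n$.*

**Proof.** Identify $R^n$ with the quaternions or the octonions. The norm is multiplicative, so $\langle px,qx\rangle=\langle p,q\rangle\|x\|^2$. Fix a unit vector $u\perp1$ and put $W=\{1,u\}^\perp$. Since $\dim W=n-2$ is even, there is a linear map $J$ of $W$ with $J^2=-\mathrm{Id}$. Choose unit vectors $q_1,\dots,q_{n-1}$ that span $W$ and sum to zero. Put
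$$a_j=1+q_j\quad(j\le n-1),\qquad a_n=a_{n+1}=0 .$$
Then $a_1,\dots,a_{n-1}$ span $u^\perp$.

Let $\|x\|\ge2$, and write $x=\xi+x'$ with $\xi$ real and $x'\perp1$. For $j\le n-1$ define
$$T_j=(-\xi q_j+\|x'\|Jq_j)\,x,\qquad b_j=\langle ux,a_j\rangle,\qquad D_j=\langle x,x-a_j\rangle>0 .$$
The map $-\xi\,\mathrm{Id}+\|x'\|J$ is invertible on $W$. Hence the $T_j$ span $Wx=\{x,ux\}^\perp$, and their sum is zero. Put
$$\alpha=\sum_{j<n}\frac{\langle T_j,a_j\rangle}{D_j},\qquad \beta=\sum_{j<n}\frac{b_j^2}{D_j}.$$

If $\beta=0$, then $ux$ is a real multiple of $u$, so $x=\xi$ is real. In that case $T_j=-\xi^2q_j$ and $\alpha<0$. Thus $\alpha^+=\max\{\alpha,0\}$ vanishes near the zeros of $\beta$. Consequently
$$\kappa=1+\alpha^+/\beta,$$
with the quotient read as $0$ where $\beta=0$, is continuous, and
$$\gamma:=\kappa\beta-\alpha=\beta+\alpha^+-\alpha>0 .$$

For $j\le n-1$ put
$$s_j=\frac\gamma n+\frac{\langle T_j,a_j\rangle-\kappa b_j^2}{D_j},\qquad G_j=T_j-\kappa b_j\,ux+s_jx .$$
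With $\tau=\kappa\sum_{j<n}b_j$, put also
$$G_n=\frac{\gamma}{2n}x+\Big(\frac\tau2+1\Big)ux,\qquad G_{n+1}=\frac{\gamma}{2n}x+\Big(\frac\tau2-1\Big)ux .$$
Since $\sum_{j<n}s_j=(n-1)\gamma/n+\alpha-\kappa\beta=-\gamma/n$, the $n+1$ vectors $G_j$ sum to zero. The last two span $\operatorname{span}\{x,ux\}$, and the others are congruent to the $T_j$ modulo this plane. So the $G_j$ span $R^n$, and any $n$ of them are independent. As $T_j\perp x$ and $ux\perp x$, we also have
$$\langle G_j,x-a_j\rangle=\frac{\gamma D_j}{n}\quad(j\le n-1),\qquad \langle G_j,x-a_j\rangle=\frac{\gamma\|x\|^2}{2n}\quad(j=n,n+1). \tag{5}$$

Define $F_j(x)=(\|x\|-2)G_j(x)/\gamma(x)$ for $\|x\|\ge2$, and $F_j(x)=0$ otherwise. These maps are continuous. By (5), $\langle F_j(x),x-a_j\rangle$ grows like $\|x\|^3$, so each criterion is coercive. By (4), the $\epsilon$-solutions of every proper subproblem form the closed ball of radius 2, while every point solves the full problem. □

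**Example 2.1.** Fewer than $n$ criteria never suffice. Let $n\ge2$, write $x=(s,w)\in R\times R^{n-1}$, and let $q_1,\dots,q_n$ be unit vectors that span $R^{n-1}$ and sum to zero. The maps
$$F_i(s,w)=\big(\langle q_i,w\rangle+\min\{s,0\},\ w-sq_i\big)$$
are monotone. Their convex combination with weights $\lambda_i$ vanishes exactly when
$$w=sq\quad\text{and}\quad s\|q\|^2+\min\{s,0\}=0,\qquad\text{where }q=\sum\lambda_iq_i .$$
If some weight is zero, then $q\ne0$ and the only zero is the origin. Equal weights give the ray $s\ge0$, $w=0$. By (4), every proper subproblem is well-posed and the full problem is not.

Moreover, with $a_i=(0,q_i)$,
$$\langle F_i(x),x-a_i\rangle=\|w\|^2-\langle q_i,w\rangle+\min\{s,0\}^2+s\to+\infty\quad(\|x\|\to\infty).$$
So the maps $(1+\|x\|)F_i(x)$ give coercive criteria with the same $\epsilon$-solutions.

**Corollary 2.1.** *Consider all vector variational inequalities in $R^n$ with finitely many coercive criteria. Let $k(n)$ be the least positive integer $k$ such that well-posedness of the subproblems with at most $k$ criteria always implies well-posedness. Then*
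$$k(4)=5,\qquad k(8)=9,\qquad k(n)=n\ \text{ for all other }n .$$

**Proof.** By Helly's theorem, each $\epsilon$-solution is an $\epsilon$-solution of a subproblem with at most $n+1$ criteria. Hence $k(n)\le n+1$. Now apply Theorems 2.1 and 2.2 and Example 2.1. □

We turn to monotone problems, and allow $E$ to be infinite. The tool is the following recession condition.

$(\mathrm R_I)$ *For each nonzero $d\in X_0^\infty$ there are $y\in X_0$ and $t>0$ with $h_\lambda(y,y+td)>0$ for all $\lambda\in I$.*

The sufficiency part of the next lemma follows the asymptotic method of [8]. The necessity part uses a Leray-Schauder argument.

**Lemma 2.2.** *Let the criteria be pseudomonotone, and let $I\subseteq E$ be nonempty and closed. Then $\bar X_I$ is nonempty and bounded if and only if $(\mathrm R_I)$ holds. If $h$ is $C$-monotone, these conditions are also equivalent to well-posedness of $(\mathrm{VEP}_I)$.*

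**Proof.** We begin with an estimate. Suppose that $h_\lambda(y,y+td)>0$ for all $\lambda\in I$, and that $x_k\in X_1$, $s_k\to\infty$ and $x_k/s_k\to d$. Then $z_k=y+t(x_k-y)/s_k\to y+td$. By convexity and compactness of $I$, there is $c>0$ such that, for large $k$,
$$h_\lambda(y,x_k)\ge\frac{s_k}{t}h_\lambda(y,z_k)\ge cs_k\quad\forall\lambda\in I. \tag{6}$$

Assume $(\mathrm R_I)$. By (6) and pseudomonotonicity, every unbounded sequence in $X_0$ has a subsequence along which $\max_I h_\lambda(x_k,y)<0$ for one fixed $y\in X_0$. So $\bar X_I$ is bounded. Fix $\lambda\in I$ and, for large $k$, let $x_k$ be given by Ky Fan's theorem for $h_\lambda$ on $\{x\in X_0:\|x\|\le k\}$. The same observation shows that $\{x_k\}$ is bounded, and its cluster points lie in $\bar X_I$.

If $h$ is $C$-monotone, then by (1) and (6) an unbounded approximating sequence would have a subsequence with $\max_Ih_\lambda(x_k,y)\le-c\|x_k\|$. This is impossible, so $(\mathrm{VEP}_I)$ is well-posed. Well-posedness in turn makes $\bar X_I$ nonempty and bounded.

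Finally, let $\bar x\in\bar X_I\subseteq\{\|x\|<R\}$ and $0\ne d\in X_0^\infty$. Put
$$D=\{x\in X_0:\|x\|\le R\},\qquad \Sigma=\{x\in X_0:\|x\|=R\}.$$
A partition of unity gives a continuous $y:D\to X_0$ with $h_\lambda(x,y(x))<0$ for all $x\in\Sigma$ and $\lambda\in I$. Let $H:D\times[0,1]\to X_0$ be the homotopy that runs through the maps
$$(1-\theta)\bar x+\theta y(x)\quad(0\le\theta\le1),\qquad\text{then}\qquad y(x)+\tau d\quad(0\le\tau\le\tau_0).$$
Take $\tau_0$ so large that the last map has no fixed point.

Some map of the homotopy has a fixed point on $\Sigma$. If not, choose a continuous $\chi:D\to[0,1]$ equal to $0$ on $\Sigma$ and to $1$ on the compact set of all fixed points of these maps. Extend $H(x,\chi(x))$ by the value $\bar x$ on $X_0\setminus D$. The result is a continuous self-map of $X_0$ with compact range, so Brouwer's theorem gives a fixed point. This point lies in $D$ and has $\chi=1$, contrary to the choice of $\tau_0$.

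A fixed point $x\in\Sigma$ cannot occur in the first stage. This is clear for $\theta=0$ and $\theta=1$. For $0<\theta<1$, convexity would give $h_\lambda(x,\bar x)>0$, and hence $h_\lambda(\bar x,x)<0$, for all $\lambda\in I$, whereas $\bar x\in\bar X_I$. So $y(x)=x-\tau d$ for some $x\in\Sigma$ and $\tau>0$. By convexity,
$$h_\lambda(x,x+\tau d)\ge-h_\lambda(x,x-\tau d)>0\quad\forall\lambda\in I,$$
which proves $(\mathrm R_I)$. □

**Theorem 2.3.** *Let $n\ge1$ be arbitrary, and let $E$ be finite or infinite.*

*(i) If the criteria are pseudomonotone, then $\bar X$ is nonempty and bounded if and only if $\bar X_I$ is nonempty and bounded whenever $|I|\le n$.*

*(ii) If $h$ is $C$-monotone, then (VEP) is well-posed if and only if $(\mathrm{VEP}_I)$ is well-posed whenever $|I|\le n$.*

*(iii) In (ii), $n$ may be replaced by $r\ge1$ if*
$$h_\lambda(x,y)=f_\lambda(y)-f_\lambda(x)+b_\lambda(Px,Py)\quad(x,y\in X_0,\ \lambda\in E),$$
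*where $P$ is linear of rank at most $r$, each $f_\lambda$ is continuous and convex on $X_0$, and each $b_\lambda$ is monotone on $P(X_0)$ and convex in its second variable.*

*For $2\le r\le n$, neither $n$ nor $r$ can be lowered.*

**Proof.** Since $(\mathrm R_E)$ implies every $(\mathrm R_I)$, Lemma 2.2 reduces (i) and (ii) to one claim: if $(\mathrm R_I)$ holds whenever $|I|\le n$, then $(\mathrm R_E)$ holds. Fix $0\ne d\in X_0^\infty$, and define
$$V_\lambda=\{y\in X_0:h_\lambda(y,y+td)>0\text{ for some }t>0\},$$
$$W_\lambda=\{y\in X_0:h_\lambda(y+sd,y+(s+1)d)>0\text{ for all large }s\}.$$

We first show that
$$\operatorname{conv}V_\lambda\subseteq W_\lambda. \tag{7}$$
Let $y$ be a convex combination of $y_1,\dots,y_p\in V_\lambda$, and put $x=y+sd$. For large $s$, (6) gives $h_\lambda(y_j,x)>0$, and so $h_\lambda(x,y_j)<0$, for all $j$. Hence $h_\lambda(x,y)<0$. Since $x$ lies strictly between $y$ and $x+d$, convexity gives $h_\lambda(x,x+d)>0$. This proves (7).

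Similarly, if $h_\lambda(z,z+d)>0$ and $s\ge1$, then $h_\lambda(z,z+sd)>0$ and $h_\lambda(z+sd,z)<0$. Therefore
$$h_\lambda(z,z+d)>0\quad\Longrightarrow\quad h_\lambda(z+sd,z+(s+1)d)>0\quad\forall s\ge1. \tag{8}$$

Let $\pi$ be the quotient map of $R^n$ by the line spanned by $d$. Whether a point $y\in X_0$ belongs to $W_\lambda$ depends only on $\pi(y)$.

By hypothesis, any $n$ of the sets $V_\lambda$ have a common point. The condition $y\in V_\lambda$ is open in $\lambda$, and $E^n$ is compact. So these common points can all be taken from one finite set $Y_0\subseteq X_0$. The polytopes
$$\pi\big(\operatorname{conv}(Y_0\cap V_\lambda)\big),\quad\lambda\in E,$$
form a finite family in a space of dimension $n-1$, and any $n$ of them meet. Helly's theorem and (7) give a point $y\in\bigcap_{\lambda\in E}W_\lambda$.

The open sets
$$O_k=\{\lambda\in E:h_\lambda(y+kd,y+(k+1)d)>0\},\quad k=0,1,\dots,$$
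therefore cover $E$. They increase with $k$ by (8), so one of them equals $E$. This proves $(\mathrm R_E)$.

For (iii), note that a monotone bifunction $\varphi$ that is convex in its second variable and zero on the diagonal satisfies
$$\varphi(z,z+v)\le-\varphi(z+v,z)\le\varphi(z+v,z+2v).$$
Hence $h_\lambda(y+kd,y+(k+1)d)$ is nondecreasing in $k$. By (8), its limit is positive exactly when $y\in W_\lambda$. This limit equals
$$f_\lambda^\infty(d)+\lim_k b_\lambda\big(Py+kPd,\ Py+(k+1)Pd\big),$$
where $f_\lambda^\infty$ is the recession function and both terms lie in $(-\infty,+\infty]$.

If $Pd=0$, membership of $W_\lambda$ is independent of $y$, and we take $\pi=0$. If $Pd\ne0$, membership depends only on $Py$ and is unchanged when a positive multiple of $d$ is added to $y$. So it depends only on the class $\pi(y)$ of $Py$ modulo the line spanned by $Pd$. In both cases $\pi$ is linear of rank at most $r-1$, and the preceding argument applies with $r$ in place of $n$.

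For sharpness, take Example 2.1 in $R^r$ and add $\|y'\|^2-\|x'\|^2$ to each criterion, where the prime denotes the remaining $n-r$ coordinates. The new solution sets are the products of the old ones with $\{0\}$, and Lemma 2.2 applies. □

Taking $b_\lambda=0$ and $r=1$ recovers the theorem of Deng [4] for continuous convex objectives. The next corollary sharpens [17, Theorem 2.2], which is the implication (ii)⇒(i). For variational inequalities, the necessity of (ii) goes back to [6, 9, 10].

**Corollary 2.2.** *If $h$ is $C$-monotone, the following are equivalent.*

*(i) (VEP) is well-posed.*

*(ii) For every $\lambda\in C^{*0}$, the scalar problem for $h_\lambda$ has a nonempty compact solution set.*

*(iii) The same holds for every convex combination $\lambda$ of at most $n$ elements of $E$.*

**Proof.** By Lemma 2.2, (i) is equivalent to $(\mathrm R_E)$ for either choice of $\rho$. In $(\mathrm R_E)$ we have $h(y,y+td)\in\operatorname{int}C$. So $(\mathrm R_{\{\lambda\}})$ holds for every $\lambda\in C^{*0}$, and Lemma 2.2 gives (ii). Clearly (ii) implies (iii). Under (iii), each subproblem with at most $n$ criteria is well-posed by [17, Theorem 2.2], and Theorem 2.3 gives (i). □

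We finish with the cost of checking these conditions. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and that $\forall\mathbb R$ consists of their complements. We use two published facts.

- The solvability of polynomial equations and inequalities in a fixed number of real variables, with dense encoding, is decidable in polynomial time [16].
- The solvability in $[1/2,2]^k$ of a system of equations of the forms $t_i=1$, $t_i+t_j=t_l$ and $t_it_j=1$ is $\exists\mathbb R$-complete [1].

The reduction for two criteria below adapts a device of Matsui [15]. The one for many criteria is akin to the singular matrix problems of [3].

**Theorem 2.4.** *Let $X_1=R^n$, $X_0=\{x:Bx\ge b\}\ne\emptyset$, $C=R^m_+$ and $h_i(x,y)=\langle A_ix+c_i,y-x\rangle$, with rational data and each $A_i+A_i^T$ positive semidefinite. Put*
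$$r=\max\Big\{1,\ \dim\sum_i\operatorname{ran}(A_i-A_i^T)\Big\},\qquad s=\min\{m,r\}.$$
*With $n$ part of the input, deciding well-posedness is*

*(i) possible in polynomial time if $s=1$, or if $s$ is bounded by a constant and $X_0=R^n$;*

*(ii) coNP-complete under any fixed bound $s\le s_0$ with $s_0\ge2$, and already for $m=2$;*

*(iii) $\forall\mathbb R$-complete in general, and already for $X_0=R^n$.*

**Proof.** For $\lambda$ in the unit simplex, a subscript $\lambda$ denotes the corresponding convex combination. By Corollary 2.2 and Lemma 2.2, the problem is ill-posed if and only if, for some $\lambda$ and some $0\ne d\in X_0^\infty$,
$$\langle A_\lambda y+c_\lambda,d\rangle\le0\quad\forall y\in X_0. \tag{9}$$
By Farkas' lemma, this amounts to the solvability of
$$Bd\ge0,\quad\mu\ge0,\quad A_\lambda^Td+B^T\mu=0,\quad\langle c_\lambda,d\rangle\le\langle b,\mu\rangle,\quad d\ne0. \tag{10}$$
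So well-posedness is in $\forall\mathbb R$.

Adding $\frac12\langle A_i(y-x),y-x\rangle$ to each $h_i$ changes no set $\bar X_I$, as one sees by moving $y$ toward $x$. The new criteria are
$$f_i(y)-f_i(x)+\tfrac12\langle(A_i-A_i^T)x,y-x\rangle,\qquad f_i(x)=\tfrac12\langle A_ix,x\rangle+\langle c_i,x\rangle .$$
They have the form in Theorem 2.3(iii), with $P$ the orthogonal projection onto $\sum_i\operatorname{ran}(A_i-A_i^T)$. By that theorem and Lemma 2.2, we may require $\lambda$ in (10) to have at most $s$ nonzero entries.

By homogeneity, $d\ne0$ can be replaced by the requirement that $d_j=\pm1$ for some $j$. If $s=1$, we are left with $2nm$ linear feasibility problems. If $X_0=R^n$, then (10) reduces to $\det A_\lambda=0$. For bounded $s$ there are polynomially many supports of $\lambda$. On each, this determinant is computed in polynomial time by interpolation, and [16] applies. This proves (i).

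Now let $s\le s_0$. Guess the support of $\lambda$, the index $j$ and the sign of $d_j$. Write the resulting system in the standard form $G(\lambda)z=g_0$, $z\ge0$, with $G$ affine in $\lambda$. If it is feasible for some $\lambda$, it has a basic solution, determined by a nonsingular square submatrix. Guess the rows and columns of that submatrix as well. By Cramer's rule, its nonsingularity and the feasibility of the basic solution are polynomial conditions in at most $s_0$ variables. They can be computed and decided in polynomial time. So ill-posedness is in NP.

Both hardness proofs use one construction. Given a polyhedral cone $Q\subseteq R^p$ and $q\times p$ matrices $M_i$, take
$$X_0=Q\times R^q,\qquad A_i(v,w)=(-M_i^Tw,\ M_iv+w),\qquad c_i=0 .$$
Then $\langle A_i(v,w),(v,w)\rangle=\|w\|^2\ge0$. If $d=(v,w)$ satisfies (9), the choice $y=d$ gives $w=0$, and the choices $y=(0,w')$ then give $M_\lambda v=0$. The converse is immediate. Hence the problem is ill-posed if and only if
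$$M_\lambda v=0\quad\text{for some }\lambda\text{ and some }0\ne v\in Q. \tag{11}$$

For (ii), consider the NP-complete question whether an integer system $L\xi=\ell$ has a solution in $\{0,1\}^k$. Let $\Pi$ be the polytope defined by
$$L\xi=\ell,\quad 0\le\xi_i\le1,\quad 0\le\eta_{ij}\le1,\quad\eta_{ij}\ge\xi_i+\xi_j-1\quad(i<j),$$
and define the linear forms
$$\sigma=\sum_i6^{-i}\xi_i,\qquad\tau=\sum_i6^{-2i}\xi_i+2\sum_{i<j}6^{-i-j}\eta_{ij}.$$
On $\Pi$, put $\delta_i=\min\{\xi_i,1-\xi_i\}$. Then $\xi_i(1-\xi_i)\ge\delta_i/2$ and $\eta_{ij}-\xi_i\xi_j\ge-\delta_i$. Since $\sum_{j>i}6^{-j}\le6^{-i}/5$, it follows that
$$\tau-\sigma^2\ge\Big(\frac12-\frac25\Big)\sum_i6^{-2i}\delta_i .$$
Thus $\tau=\sigma^2$ forces $\xi$ to be binary. Conversely, a binary solution gives $\tau=\sigma^2$ with $\eta_{ij}=\xi_i\xi_j$.

Let $Q$ be obtained by homogenizing the constraints of $\Pi$ with a variable $v_0\ge0$. Its nonzero elements have $v_0>0$. Put
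$$M_1v=(\sigma,\tau),\qquad M_2v=(\sigma-v_0,\ \tau-\sigma).$$
For $\lambda=(1-t,t)$ and $v_0=1$, (11) says that $\sigma=t$ and $\tau=\sigma^2$. As $0\le\sigma\le1$ on $\Pi$, the problem is ill-posed exactly when $L\xi=\ell$ has a binary solution. This proves (ii).

For (iii), take a system as in [1] with $k$ variables. Let $m=2k$, write $\lambda=(\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k)$, and put $t_j=k(\alpha_j/2+2\beta_j)$. On $Q=R^{k+1}$, with coordinates $v_0,\dots,v_k$, impose
$$\big(k(\alpha_j+\beta_j)-1\big)v_0=0,\qquad v_j=t_jv_0\qquad(1\le j\le k).$$
For each given equation impose also $v_i=v_0$, $v_i+v_j=v_l$ or $t_iv_j=v_0$, according to its form. These equations are linear in $v$, with coefficients affine in $\lambda$. On the simplex they therefore read $M_\lambda v=0$.

A nonzero solution has $v_0\ne0$. The first equations then give $\alpha_j+\beta_j=1/k$, under which $(t_1,\dots,t_k)$ ranges exactly over $[1/2,2]^k$. Hence (11) holds if and only if the given system is solvable. This proves (iii). □

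**Remark 2.1.** Theorem 2.1(ii) is proved only for variational inequalities. For general nonmonotone bifunctions, our conclusions concern the solution set alone. Weak coercivity cannot be dropped from Theorem 2.1 in any dimension. Indeed, if $q_0,\dots,q_n$ span $R^n$ and sum to zero, then by (4) the maps $F_i(x)=\|x\|q_i$ give well-posed proper subproblems and $\bar X=R^n$.
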